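# Lower Bounds for Singular Perturbation in Stochastic Control Problems with a Domain Restriction That Depends on the Fast Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calixto, da Costa and Valle proved that the value functions of a two-scale control problem converge when the slow variable is reflected in a fixed domain. We ask how much of this survives when the domain moves with the fast variable, a uniformly elliptic diffusion on the torus $\mathbb T^d$. Convergence persists if the moving domains satisfy a transversality condition and their intersection has a $C^1$ boundary. Our main result is a lower bound on its speed. An arbitrarily small analytic motion of the disc produces an error of order at least $\epsilon^{1/4}$ for $d=1$, $(\epsilon\log(1/\epsilon))^{1/4}$ for $d=2$, and $\epsilon^{1/(d+2)}$ for $d\ge3$. We prove a matching upper bound when the envelope of the domains is $C^2$, the slow dispersion is independent of the fast variable, the boundary cost is regular and the discount is large. Under these assumptions a fixed domain gives $O(\epsilon^{1/2})$ for every $d$. Finally, for $d\ge2$, we construct an arbitrarily small smooth motion of the disc for which the intersection has corners and the value functions converge at none of its points.

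**Keywords:** Two-scale stochastic control, reflected diffusions, moving domains, Neumann condition, optimal convergence rate, capacity.

## 1 Introduction

Singular perturbation theory replaces a control problem with two time scales by an effective problem for the slow variable. Kushner [12] develops it through weak convergence, and Alvarez and Bardi [1, 2] through viscosity solutions. Ghilli and Marchi [10] obtain convergence rates for second-order equations in the whole space.

For reflected dynamics, Calixto, da Costa and Valle [5] prove uniform convergence of the value functions, allowing a controlled degenerate diffusion and a boundary cost. Chen and Wu [6] give rates for uncontrolled slow–fast systems reflected in fixed convex domains. In both works the domain of the slow variable stands still. However, [5, §2.1] rewrites the system as a diffusion reflected in a set $\{\Phi(x,y)\le0\}$, with $\Phi$ independent of the fast variable $y$. That formulation makes sense for a general $\Phi$, which raises the question of whether the restriction to the slow variable matters.

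With a general $\Phi$, the slow motion resembles Moreau's sweeping process [14] in a rapidly moving set. The equation also resembles those on thin domains [4, 11], where the limit lives on the projection of the domain. Here it lives on the intersection of the sections $\{\Phi(\cdot,y)\le0\}$, which we call the *core*. As in the theory of perforated domains [7], the size of the error is governed by a capacity. We know of no earlier rate for this problem.

Define
$$K(r)=1+\int_{r\wedge1}^1t^{1-d}\,dt,$$
and let $s=s_\epsilon\in(0,1)$ solve $s^4=\epsilon K(s)$. Then
$$s_\epsilon\asymp\begin{cases}\epsilon^{1/4},&d=1,\\ (\epsilon\log(1/\epsilon))^{1/4},&d=2,\\ \epsilon^{1/(d+2)},&d\ge3.\end{cases}\tag{1.1}$$
Under the standing hypotheses of Section 2, we prove the following.

- **Lower bound (Theorem 5.1).** For every $d$ and every discount, there is a problem with polynomial data in a slightly moving disc whose error at the centre is at least $c\,s_\epsilon$. It satisfies all the hypotheses of [5], except that the domain moves. Thus no exponent is valid in all fast dimensions.
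- **Matching upper bound (Theorem 4.2).** The error is at most $Cs_\epsilon$ if $\max_y\Phi$ is $C^2$, the slow dispersion is independent of $y$, the boundary cost is regular and the discount is large. For a fixed domain the same assumptions give $C\sqrt\epsilon$.
- **Range of the convergence theorem (Theorems 4.1 and 5.4).** The theorem of [5] extends to every moving domain whose core has a $C^1$ boundary. For $d\ge2$ and a core with corners, the limit can fail to exist.

The lower bounds concern moving domains only. We do not prove an upper rate for small discounts, or for a slow dispersion that depends on $y$.

The following heuristic explains (1.1). The wall lies within $s^2$ of the core when the fast variable is in a suitable ball of radius $s$. Finding that ball takes time $\epsilon K(s)$, and meanwhile the slow variable travels a distance $\sqrt{\epsilon K(s)}$. Equating the two distances gives $s_\epsilon$. At distance $s^2$ from the core the wall can be tilted by an angle $s$, and a controller can exploit the tilt.

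The paper has the following structure.

In Section §2 we state the model and its hypotheses.

In Section §3 we introduce the effective problem and estimate how far the slow variable leaves the core.

In Section §4 we prove convergence and the upper bound.

In Section §5 we give the examples. Subsection §5.1 proves the lower bound, and Subsection §5.2 shows that convergence can fail.

Appendix A constructs a barrier for the fast generator.

## 2 Multiscale Stochastic Control in a Moving Domain

Let $W$ be a multidimensional Brownian motion with its augmented filtration. Let $\mathcal U$ be the set of progressively measurable controls with values in a compact convex set $\mathbb U$. Given $\Phi\in C^2(\mathbb R^n\times\mathbb T^d)$, put
$$\widetilde{\mathbb X}=\{\Phi\le0\},\qquad \phi(x)=\max_y\Phi(x,y),\qquad \mathbb X=\{\phi\le0\}.$$
We call $\{\Phi=0\}$ the *wall*, $\phi$ the *envelope* and $\mathbb X$ the *core*. The state is normally reflected in $\widetilde{\mathbb X}$:
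$$\begin{aligned}dX&=\mu_X(X,Y,u)\,dt+\sigma_X(X,Y,u)\,dW-D_x\Phi(X,Y)\,dk,\\ dY&=\epsilon^{-1}\mu_Y(X,Y)\,dt+\epsilon^{-1/2}\sigma_Y(X,Y)\,dW-D_y\Phi(X,Y)\,dk.\end{aligned}\tag{2.1}$$
The process $k$ is continuous, starts at $0$, and increases only on the wall. The local time is $dl=|D\Phi|\,dk$.

Fix $\beta>0$ and write
$$\mathcal I[dA]=\mathbb E\int_0^\infty e^{-\beta t}\,dA_t.$$
For the initial point $(x,y)$, the cost and the value function are
$$J^\epsilon(u)=\mathcal I\big[L(X,Y,u)\,dt+h(X)\,dl\big],\qquad v^\epsilon(x,y)=\inf_{u\in\mathcal U}J^\epsilon(u).$$

We assume the following throughout.

**I.** The functions $\mu_X,\sigma_X,L$ are continuous, and locally Lipschitz in $(x,y)$ uniformly in $u$. Each of $\mu_X$, $\sigma_X\sigma_X^\top$ and $L$ is the sum of a function of $(x,y)$ and a function of $(x,u)$. We use the subscripts SF and SC for these parts.

**II.** The functions $\mu_Y,\sigma_Y$ are locally Lipschitz, and $\sigma_Y\sigma_Y^\top$ is positive definite. For each $x$, Lebesgue measure is invariant for
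$$\mathcal L^x=\langle\mu_Y,D_y\rangle+\tfrac12\operatorname{Tr}(\sigma_Y\sigma_Y^\top D_y^2).$$

**III.** The function $h$ is continuous on $\mathbb R^n$.

**IV.** The set $\widetilde{\mathbb X}$ is compact and $\mathbb X$ is nonempty. Whenever $\Phi(x,y)=0$,
$$\langle D_x\Phi(x,y),D_x\Phi(x,y')\rangle>0\qquad\text{for all }y'\in\mathbb T^d.$$

Only the values of the data on a fixed compact set will be used. By IV, $\partial\mathbb X=\{\phi=0\}$. Also, $\phi(x)\ge0$ at every wall point $(x,y)$.

**Remark 1.** The setting of [5] is $\Phi=\phi$. Hypothesis VI there says that $(\mathcal L^x)^*1\le0$. This function has mean zero, so it vanishes, and the invariance in II holds. The convexity hypothesis V of [5] is not needed here. All our examples satisfy it, after adding $u^2$ to the running cost in the uncontrolled ones.

Since $\widetilde{\mathbb X}$ is a compact $C^2$ domain, (2.1) has a unique strong solution [13]. For fixed $\epsilon$, we use the standard continuity of $v^\epsilon$ and the dynamic programming principle, as recalled in [5, §2.1].

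Below, $c,C>0$ are independent of $\epsilon$, the control and the initial point. The letter $M$ denotes a martingale that may change from line to line. Let $\mathcal A$ be the generator of (2.1) without reflection, for the current control. For $F\in C^2$,
$$dF=\mathcal AF\,dt-\langle DF,D\Phi\rangle\,dk+dM,\qquad \mathcal I[dF]=\beta\,\mathcal I[F\,dt]-F(x,y).\tag{2.2}$$
Taking $F(x)=\Phi(x,y')$ with $y'$ fixed, and using IV, gives
$$\mathbb E\,k_t\le C(1+t),\qquad \mathcal I[dk]\le C,\qquad |v^\epsilon|\le C.\tag{2.3}$$

## 3 The Effective Problem on the Core

### 3.1 The Effective Equation

Suppose that $\partial\mathbb X$ is $C^1$, with outer unit normal $\nu$. Set
$$\overline{\mathcal H}(x,p,H)=\int_{\mathbb T^d}\min_{u\in\mathbb U}\Big\{\langle\mu_X,p\rangle+\tfrac12\operatorname{Tr}(\sigma_X\sigma_X^\top H)+L\Big\}\,dy.$$
By I, the minimizers do not depend on $y$. The effective problem is
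$$\beta\bar v-\overline{\mathcal H}(x,D\bar v,D^2\bar v)=0\ \text{ in }\operatorname{Int}\mathbb X,\qquad \langle D\bar v,\nu\rangle=h\ \text{ on }\partial\mathbb X.\tag{3.1}$$
Both conditions are understood in the viscosity sense, as in [5].

If $x\in\partial\mathbb X$ and $\Phi(x,y)=0$, then $(x,y)$ maximizes $\Phi$ over $\mathbb X\times\mathbb T^d$. Hence
$$\frac{D\Phi(x,y)}{|D\Phi(x,y)|}=(\nu(x),0),\qquad \langle\nu(x),x'-x\rangle\le C|x'-x|^2\quad(x'\in\mathbb X).\tag{3.2}$$
The inequality is the uniform exterior sphere condition.

We use the comparison theorem [8, Theorem 7.5]. It concerns a compact $C^1$ domain with this condition, continuous Neumann data, and a continuous operator that is uniformly increasing in the unknown, uniformly continuous in the derivatives, and satisfies the structure condition [8, (3.14)]. It states that every upper semicontinuous subsolution lies below every lower semicontinuous supersolution. For each $y$, the integrand of $\overline{\mathcal H}$ gives such an operator, with moduli independent of $y$ [8, Example 3.6]. Integrating in $y$ shows that comparison holds for (3.1).

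### 3.2 Excursions of the Slow Variable Outside the Core

**Lemma 3.1 (Barrier; Appendix A).** *For each $(x_0,y_0)$ there is $\Gamma\in C^2(\mathbb T^d\setminus\{y_0\})$ such that, with $r=|y-y_0|$,*
$$0\le\Gamma\le CK(r),\qquad |D\Gamma|\le Cr^{1-d},\qquad \mathcal L^x\Gamma(y)\ge1\ \text{ if }|x-x_0|\le r.$$
*The constant is uniform for $x_0$ in a compact set.*

We use $\Gamma$ only away from a ball around $y_0$. Inside a smaller ball we modify it, without further mention, to make it $C^2$.

The first estimate needs no regularity of the envelope.

**Lemma 3.2 (Confinement).** *Let $z,T>0$. If $(x,y)\in\widetilde{\mathbb X}$ and $\phi(x)\le z$, then for every control*
$$\mathbb P\Big(\sup_{t\le T}\phi(X_t)\ge3z\Big)\le C_{z,T}\,\epsilon^{1/4}.$$

*Proof.* Cover the part of $\{\phi\ge z\}$ lying in the projection of $\widetilde{\mathbb X}$ by finitely many balls $B(x_j,r/2)$, with $\Phi(x_j,y_j)\ge z$. Take $r$ so small that $\Phi>0$ on $\overline B(x_j,r)\times\overline B(y_j,r)$. Choose smooth $\zeta_j\ge0$, supported in $B(x_j,r)$ and equal to $1$ on $B(x_j,r/2)$.

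Let $\Gamma_j$ be the barrier for $(x_j,y_j)$, and let $\Psi=\sum_j\zeta_j\Gamma_j$. On $\widetilde{\mathbb X}$,
$$\mathcal A\Psi\ge\epsilon^{-1}\mathbf 1_{\{\phi\ge z\}}-C_z\epsilon^{-1/2}.$$
Itô's formula and (2.3) give
$$\mathbb E\int_0^T\mathbf 1_{\{\phi(X)\ge z\}}\,dt\le C_{z,T}\sqrt\epsilon.\tag{3.3}$$

Next set $\phi_m=m^{-1}\log\int e^{m\Phi}dy$, with $m$ so large that $\phi-z\le\phi_m\le\phi$. The gradient $D\phi_m$ is an average of $D_x\Phi(x,\cdot)$. By IV, reflection therefore decreases $\phi_m(X)$.

The process $F=((\phi_m(X)-z)^+)^3$ starts at $0$. Its drift and quadratic variation rate are at most $C_z\mathbf 1_{\{\phi(X)\ge z\}}$. By (3.3) and Doob's inequality, $\mathbb E\sup_{t\le T}F\le C_{z,T}\epsilon^{1/4}$. Finally, $F\ge z^3$ when $\phi(X)\ge3z$. ∎

For a $C^2$ envelope we can identify the scale of the excursions. Let $\bar X$ be any Itô process with bounded coefficients, started in $\mathbb X$ and reflected there by a term $-D\phi(\bar X)\,d\bar k$. As in (2.3), $\mathcal I[d\bar k]\le C$.

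**Lemma 3.3 (Size of the overshoot).** *If $\phi\in C^2$ and $x\in\mathbb X$, then for every $\beta>0$ and every control,*
$$\mathcal I\big[\phi(X)^+(dk+d\bar k)\big]\le Cs_\epsilon^2.$$

*Proof.* Write $Z=\phi(X)$ and $\bar Z=\phi(\bar X)$. Since $D\phi(x)=D_x\Phi(x,y')$ at a maximizer $y'$, hypothesis IV gives
$$dZ=\alpha\,dt+\langle\gamma,dW\rangle-\varkappa\,dk,\qquad |\alpha|+|\gamma|\le C,\quad c\le\varkappa\le C.$$

**Step 1 (A Lyapunov function).** The function $g=\phi-\Phi$ is nonnegative and $C^2$, and $\phi\le g$ on $\widetilde{\mathbb X}$. Choose a smooth partition $\sum_j\zeta_j^2=1$ of bounded overlap, with $\zeta_j$ supported in $B(x_j,s)$ and $|D^i\zeta_j|\le Cs^{-i}$ for $i\le2$.

Choose $y_j$ with $g(x_j,y_j)=0$. Then $g\le C(|x-x_j|^2+|y-y_j|^2)$. Hence there is $C_1$ such that, on $\widetilde{\mathbb X}$,
$$|x-x_j|\le s\ \text{ and }\ \phi(x)\ge C_1s^2\quad\Longrightarrow\quad|y-y_j|>s.$$

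Let $\omega$ be a smooth function increasing from $0$ on $(-\infty,C_1]$ to $1$ on $[2C_1,\infty)$. With $\Gamma_j$ the barrier for $(x_j,y_j)$, set
$$a_j=\zeta_j\,\omega(\phi/s^2),\qquad P_j=1+\Gamma_j/K(s),\qquad F=s^2\sum_ja_j^2P_j^2.$$
On $\widetilde{\mathbb X}\cap\operatorname{supp}a_j$, Lemma 3.1 and $s^4=\epsilon K(s)$ give
$$1\le P_j\le C,\qquad |DP_j|\le C/s,\qquad \epsilon^{-1}\mathcal L^xP_j\ge s^{-4}.$$
In particular, $0\le F\le Cs^2$ and $|DF|\le C$ on $\widetilde{\mathbb X}$.

Drop the index $j$, and put $p=\sigma_X^\top Da$ and $q=\epsilon^{-1/2}\sigma_Y^\top DP$. Then
$$\begin{aligned}\mathcal A(a^2P^2)&=P^2\mathcal A(a^2)+2\epsilon^{-1}a^2P\,\mathcal L^xP+a^2|q|^2+4aP\langle p,q\rangle\\&\ge2s^{-4}a^2-C(|\mathcal Aa|+|p|^2).\end{aligned}$$
Let $S=\{C_1s^2\le Z\le2C_1s^2\}$. We have $|\mathcal Aa|+|p|^2\le Cs^{-2}+Cs^{-4}|\gamma|^2\mathbf 1_S$. Summing over $j$ yields
$$\mathcal AF\ge2s^{-2}\mathbf 1_{\{Z\ge2C_1s^2\}}-C-Cs^{-2}|\gamma|^2\mathbf 1_S.$$

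Apply (2.2) to $f(Z)$, where $f$ is convex, $f(0)=0$, $|f'|\le C$, and $f''\ge s^{-2}$ on $[C_1s^2,2C_1s^2]$. This gives $\mathcal I[|\gamma|^2\mathbf 1_S\,dt]\le Cs^2$. Applying (2.2) to $F$, we obtain
$$\mathcal I\big[\mathbf 1_{\{Z\ge2C_1s^2\}}\,dt\big]\le Cs^2.\tag{3.4}$$

**Step 2 (From time to local time).** Let $V=(Z+\bar Z-2C_1s^2)^+$. Since $\bar Z\le0$, we have $V_0=0$ and
$$d(V^2)\le C\mathbf 1_{\{Z\ge2C_1s^2\}}\,dt-cV(dk+d\bar k)+dM.$$
On the support of $d\bar k$ we have $\bar Z=0$. Thus (3.4) gives $\mathcal I[(Z-2C_1s^2)^+d\bar k]\le Cs^2$. The same calculation without $\bar Z$ gives this bound with $dk$. Now use $\mathcal I[dk+d\bar k]\le C$. ∎

## 4 Convergence of the Value Functions and Its Rate

**Theorem 4.1 (Convergence for a $C^1$ core).** *Assume I–IV and that $\partial\mathbb X$ is $C^1$. Then (3.1) has a unique viscosity solution $\bar v$, and $v^\epsilon\to\bar v$ uniformly on $\mathbb X\times\mathbb T^d$.*

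As in [5], we use half-relaxed limits [3] and a perturbed test function [9]. Lemma 3.2 lets us disregard the part of $\widetilde{\mathbb X}$ that lies away from the core.

*Proof.* For $x_0\in\mathbb X$, let $v^*(x_0)$ and $v_*(x_0)$ be the upper and lower limits of $v^\epsilon(x,y)$ as $\epsilon\to0$ and $x\to x_0$, with $(x,y)\in\widetilde{\mathbb X}$. They are finite by (2.3).

**Step 1 (The test function).** Let $\varphi\in C^2$, and let $v^*-\varphi$ have a strict maximum over $\mathbb X$, equal to $0$, at $x_0$. Suppose that the subsolution condition fails. Then $\beta\varphi-\overline{\mathcal H}>0$ at $x_0$. If $x_0\in\partial\mathbb X$, then also $\langle D\varphi,\nu\rangle>h$ there.

Let $\mathfrak H(y)$ be the integrand of $\overline{\mathcal H}(x_0,D\varphi(x_0),D^2\varphi(x_0))$, and let $u_0$ be a minimizer common to all $y$. By II, the Fredholm alternative and Schauder estimates, there is $\chi\in C^2(\mathbb T^d)$ with
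$$\mathcal L^{x_0}\chi=\int\mathfrak H\,dy-\mathfrak H.$$
Put $\varphi^\epsilon=\varphi+\epsilon\chi$ and use the constant control $u_0$. For some $\eta>0$, a small ball $B$ around $x_0$, and small $\epsilon$, we have for $x\in\overline B$
$$\beta\varphi^\epsilon-\mathcal A\varphi^\epsilon-L\ge\eta,\qquad \langle D\varphi^\epsilon,D\Phi\rangle\ge h|D\Phi|\ \text{ on the wall}.\tag{4.1}$$
To see the second inequality, note that wall points with $x\to x_0$ accumulate only at zeros of $\Phi(x_0,\cdot)$, where (3.2) applies. If $x_0$ is interior, there are no such points.

**Step 2 (Dynamic programming).** Along a subsequence, choose initial points with $x\to x_0$ and $v^\epsilon-\varphi^\epsilon\to0$. Let $T$ be the minimum of $1$ and the exit time of $X$ from $B$. Dynamic programming, Itô's formula and (4.1) give
$$o(1)\le\mathbb E\Big[-\eta\int_0^Te^{-\beta t}dt+e^{-\beta T}(v^\epsilon-\varphi^\epsilon)(X_T,Y_T)\Big].$$

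By Lemma 3.2, $\phi(X_T)^+\to0$ in probability. The definition of $v^*$, compactness and the strict maximum then give $\eta'>0$ such that
$$(v^\epsilon-\varphi^\epsilon)(X_T,Y_T)\le o(1)-\eta'\mathbf 1_{\{T<1\}}$$
outside an event of vanishing probability. The expectation above is therefore at most $-e^{-\beta}\min(\eta,\eta')+o(1)$, a contradiction.

**Step 3 (Conclusion).** The argument for $v_*$ is the same with the inequalities reversed. The reversed form of (4.1) holds for all control values, and we use controls that are $o(1)$-optimal in the dynamic programming principle. Lemma 3.2 applies because it is uniform in the control.

Comparison gives $v^*\le v_*$. The two limits therefore agree, solve (3.1), and give uniform convergence. ∎

**Theorem 4.2 (Upper bound).** *Assume I–IV and the following:*

- *the envelope $\phi$ is $C^2$;*
- *the dispersion $\sigma_X$ does not depend on $y$;*
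- *$h$ is Lipschitz, and $h=\langle D\psi,\nu\rangle$ on $\partial\mathbb X$ for some $\psi\in C^3(\mathbb R^n)$.*

*There is $\beta_0$, independent of $L$ and $h$, such that for $\beta>\beta_0$,*
$$\sup_{\mathbb X\times\mathbb T^d}|v^\epsilon-\bar v|\le Cs_\epsilon.$$
*If $\Phi=\phi$, the bound improves to $C\sqrt\epsilon$.*

The condition on $h$ holds if $h=0$, or if $h$ and $\phi$ are smooth. The proof compares trajectories by the stability argument of Tanaka [15] and Lions and Sznitman [13]. Its only extra boundary term is the one bounded in Lemma 3.3.

*Proof.* A bar over a coefficient denotes its average in $y$. For a control $u$, let $\bar X$ start at $x$ and solve, in $\mathbb X$,
$$d\bar X=\bar\mu_X(\bar X,u)\,dt+\sigma_X(\bar X,u)\,dW-D\phi(\bar X)\,d\bar k.$$
Let $\bar J(u)$ be its cost, with running cost $\bar L$ and local time $|D\phi|\,d\bar k$. Theorem 4.1, applied to the wall $\phi$ and the averaged slow data, shows that $\bar v=\inf_u\bar J(u)$. It therefore suffices to bound $|J^\epsilon(u)-\bar J(u)|$ uniformly in $u$.

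**Step 1 (A corrector).** Let $\chi(x,\cdot)$ be the mean-zero solution of $\mathcal L^x\chi=\bar\mu_{SF}-\mu_{SF}$. Schauder estimates bound it in $C^2$. The $W^{2,p}$ estimates, with $p>d$, give
$$\|\chi(x,\cdot)-\chi(x',\cdot)\|_{C^1}\le C|x-x'|.$$
Mollify $\chi$ in $x$ at scale $\sqrt\epsilon$, and call the result $\chi_\epsilon$. Then $\chi_\epsilon$, $D\chi_\epsilon$ and $D_xD_y\chi_\epsilon$ are bounded, $|D_x^2\chi_\epsilon|\le C\epsilon^{-1/2}$, and the cell equation holds up to $O(\sqrt\epsilon)$. Thus $\hat X=X+\epsilon\chi_\epsilon(X,Y)$ satisfies
$$d\hat X=\big(\bar\mu_X(X,u)+O(\sqrt\epsilon)\big)dt+\big(\sigma_X(X,u)+O(\sqrt\epsilon)\big)dW-\big(D_x\Phi+O(\epsilon)\big)dk.$$
The same construction and (2.2) give, for every Lipschitz $f(x,y)$,
$$\big|\mathcal I[(f(X,Y)-\bar f(X))\,dt]\big|\le C\sqrt\epsilon.\tag{4.2}$$

**Step 2 (Comparison of trajectories).** On the support of $dk$, we have $\Phi(\bar X,Y)\le0=\Phi(X,Y)$. Hence
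$$-\langle D_x\Phi(X,Y),X-\bar X\rangle\le C|X-\bar X|^2.$$
On the support of $d\bar k$, we have
$$\langle D\phi(\bar X),X-\bar X\rangle\le\phi(X)^++C|X-\bar X|^2.$$
Consequently, $U=|\hat X-\bar X|^2+\epsilon$ satisfies
$$dU\le CU(dt+dk+d\bar k)+2\phi(X)^+d\bar k+dM,$$
and the integrand of $M$ is $O(U)$.

Set $\Theta=e^{\Lambda(\phi(X)+\phi(\bar X))}U$. For large $\Lambda$, the reflection terms of the exponential absorb $CU(dk+d\bar k)$. This gives
$$d\Theta\le\beta_0\Theta\,dt+C\phi(X)^+d\bar k+dM.$$
For $\beta>\beta_0$, Lemma 3.3 implies
$$\mathcal I[|X-\bar X|^2dt]\le C\epsilon+C\,\mathcal I[\phi(X)^+d\bar k]\le Cs^2.\tag{4.3}$$

**Step 3 (The costs).** The function $L'=L+\mathcal A\psi-\beta\psi$ is Lipschitz and splits as in I. By (2.2),
$$J^\epsilon(u)=\psi(x)+\mathcal I[L'\,dt]+\mathcal I\big[(h|D\Phi|-\langle D\psi,D_x\Phi\rangle)\,dk\big].$$
The same identity holds for $\bar J(u)$, with $\overline{L'}$ and without the last term. By (4.2) and (4.3), the two running terms differ by $O(s)$.

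The nonnegative $C^2$ function $g=\phi-\Phi$ satisfies $|Dg|\le C\sqrt g$ on compact sets. On the wall, $g=\phi$ and $\operatorname{dist}(x,\partial\mathbb X)\le C\phi$. The last integrand is therefore $O(\sqrt{\phi(X)})$. By Cauchy–Schwarz and Lemma 3.3, its contribution is $O(s)$.

If $\Phi=\phi$, then $\phi(X)^+=0$, and each of these errors is $O(\sqrt\epsilon)$. ∎

## 5 Examples

In this section $\mu_Y=0$, and the fast noise is $\epsilon^{-1/2}dB$ for a standard Brownian motion $B$ in $\mathbb R^d$. Fix a smooth cutoff $\zeta\ge0$, equal to $1$ on $[0,1/10]$ and to $0$ beyond $1/5$. For $q\in\mathbb T^d$, put
$$N_q(y)=\zeta(|y-q|)\,K(|y-q|).$$
This function is nonnegative and integrable. It is harmonic in a punctured neighbourhood of $q$, so $|\Delta N_q|\le C$ away from $q$.

### 5.1 An Analytic Wall with the Slowest Rate

Let $n=2$ and $0<\lambda\le1/(10d)$. Define
$$G(y)=\sum_{i=1}^d\sin^2(2\pi y_i),\qquad \kappa(y)=\sin^2(\pi y_1),$$
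$$\Phi(x,y)=\tfrac12(|x|^2-1)-\lambda\big(G(y)+x_1^2\kappa(y)\big).$$
The envelope is $\phi=\frac12(|x|^2-1)$, so the core is the unit disc. We have $|x|^2\le3/2$ on $\widetilde{\mathbb X}$, and IV holds.

Take $\mathbb U=[-1,1]$ and a scalar Brownian motion $W_0$ independent of $B$. The dynamics are
$$\begin{aligned}dX_1&=u\,dt-(1-2\lambda\kappa(Y))X_1\,dk,\\ dX_2&=dW_0-X_2\,dk,\\ dY&=\epsilon^{-1/2}dB-D_y\Phi\,dk.\end{aligned}\tag{5.1}$$
For the costs, put
$$w=x_1(\phi-1),\qquad h=0,\qquad L=u^2+\beta w-u\,\partial_1w-\tfrac12\partial_2^2w.$$
Since $\langle Dw,x\rangle=3x_1\phi$, the polynomial $w$ is a classical solution of (3.1). Thus $\bar v=w$.

**Theorem 5.1 (Lower bound).** *For every $d\ge1$, $\beta>0$ and $0<\lambda\le1/(10d)$, there is $c>0$ such that, for all small $\epsilon$ and all $y$,*
$$v^\epsilon(0,y)\le\bar v(0)-c\,s_\epsilon.$$
*For $\beta>\beta_0$ the example satisfies the hypotheses of Theorem 4.2. The rate in that theorem is therefore optimal in every fast dimension.*

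The zero set of $G$ is $Q=\{0,\frac12\}^d$. At its points with $y_1=\frac12$, the wall is tilted by an angle of order $x_1$ and lies at distance of order $x_1^2$ from the core. We show that these points receive a fixed share of the reflection as long as $x_1\le s$.

**Lemma 5.2 (Contacts with the tilted wall).** *In (5.1), let $u\equiv0$, $x\in\mathbb X$ and $0\le x_1\le s$. For small $\epsilon$,*
$$\mathbb E\int_0^2\mathbf 1_{\{k_t\le2,\ \phi(X_t)\ge s^2,\ \kappa(Y_t)\ge1/2\}}\,dk_t\ge c.$$

*Proof.* **Step 1 (Position of the wall).** We have $0\le X_1\le s$ at all times. With $\xi=|X_2|-1$, the constraint is $\xi\le R$, where
$$(1+R)^2=1+2\lambda G(Y)-(1-2\lambda\kappa(Y))X_1^2.$$
Thus $-s^2\le R\le\lambda G(Y)$. For small $s$, we also have $R\ge5s^2$ whenever $\lambda G(Y)\ge6s^2$. Since $G\asymp\operatorname{dist}(\cdot,Q)^2$, we can fix $\varrho\ge2$ such that
$$\operatorname{dist}(Y,Q)\ge\tfrac12\varrho s\ \Rightarrow\ R\ge5s^2,\qquad \operatorname{dist}(Y,Q)\le2s/\varrho\ \Rightarrow\ R\le s^2.\tag{5.2}$$

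**Step 2 (An event for the fast noise).** Let $B^0$ be a Brownian motion on $\mathbb T^d$ with any starting point, and write $K=K(s)$. We claim that there are constants $a,A,p>0$ with the following property. With probability at least $p$, there exist times $t_1<t_2<t_3\le AK$ and a point $q\in Q$ with $q_1=\frac12$ such that:

1. $t_2-t_1\ge aK$, and $\operatorname{dist}(B^0,Q)\ge\varrho s$ on $[t_1,t_2]$;
2. $|B^0-q|\le2\varrho s$ on $[t_2,t_3]$, and $|B^0_{t_3}-q|\le s/\varrho$.

Let $t_1$ be the first time at which the first coordinate equals $\frac14$ or $\frac34$. Let $t_2$ be the next time at which the distance to $Q$ is $\varrho s$. We have $\mathbb Et_1\le1$, and Lemma 3.1 gives $\mathbb E(t_2-t_1)\le CK$.

The function $\sum_{q\in Q}N_q$ vanishes at $B^0_{t_1}$ and is at least $cK$ at $B^0_{t_2}$. Itô's formula up to time $t_2\wedge(t_1+aK)$ gives
$$cK\,\mathbb P(t_2-t_1\le aK)\le CaK.$$
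For small $a$ and large $A$, it follows that $t_2-t_1\ge aK$ and $t_2\le(A-1)K$ with probability at least $\frac12$.

The reflection $y_1\mapsto\frac12-y_1$ fixes $B^0_{t_1}$ and preserves $Q$. It exchanges the points of $Q$ having $q_1=0$ with those having $q_1=\frac12$. Hence, with probability at least $\frac14$, these two inequalities hold and the point $q$ approached has $q_1=\frac12$. By Brownian scaling, item 2 then holds with $t_3\le t_2+s^2$ with a fixed positive probability. This proves the claim.

**Step 3 (One attempt).** Let $T$ be a stopping time with $\xi_T\in[-2s^2,-s^2]$. By symmetry, assume $X_2(T)>0$. Consider the window $[T,T+As^4]$, whose length in fast time is $AK$.

Call the attempt *successful* if both of the following hold:

- the process $Y^0_t=Y_T+\epsilon^{-1/2}(B_t-B_T)$ realizes the event of Step 2 in fast time;
- with $b=8/a$, we have
$$|W_0(T+t)-W_0(T)-bt/s^2|\le s^2/4\qquad(0\le t\le As^4).$$

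By scaling and independence, the conditional probability of success given $\mathcal F_T$ is at least some $p'>0$, independent of $\epsilon$.

Suppose that the attempt succeeds, and now measure $t_1,t_2,t_3$ in the original time. For $t'<t''$ in the window, considering the last contact with the wall in $[t',t'']$, if there is one, gives
$$\xi_{t''}\ge\min\Big\{\xi_{t'}+\frac{b(t''-t')}{s^2},\ \min_{[t',t'']}R\Big\}-\frac{s^2}2.\tag{5.3}$$
In particular, $\xi\ge-3s^2$ throughout the window. The equation for $X_2$ then shows that $k$ increases there by at most $Cs^2$. For small $\epsilon$, this implies $|Y-Y^0|\le Cs^2\le s/\varrho$.

Since $t_2-t_1\ge as^4$, (5.2) and (5.3) give $\xi_{t_2}\ge\frac92s^2$. On the other hand, (5.2) gives $\xi_{t_3}\le s^2$. Let $t^*$ be the first time after $t_2$ at which $\xi=s^2$. Then
$$\int_{t_2}^{t^*}X_2\,dk=\xi_{t_2}-s^2+W_0(t^*)-W_0(t_2)\ge3s^2.$$
On this interval, $\phi(X)\ge\xi\ge s^2$, $\kappa(Y)\ge\frac12$ and $X_2\le\frac54$. A successful attempt therefore contributes at least $2s^2$ of mass $dk$ on $\{\phi(X)\ge s^2,\ \kappa(Y)\ge\frac12\}$.

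**Step 4 (Counting attempts).** Let $\theta=1\wedge\inf\{t:k_t\ge1\}$. If $W_0(1)\ge4$, the equation for $X_2$ forces $k_1\ge1$. Thus $\mathbb Ek_\theta\ge c$.

Let $f$ vanish on $(-\infty,-2s^2]$ and satisfy $f''=s^{-2}\mathbf 1_{[-2s^2,-s^2]}$. On the wall, $f'(\xi)=1$ and $|X_2|\ge\frac12$. Itô's formula gives
$$\frac1{2s^2}\,\mathbb E\int_0^\theta\mathbf 1_{\{-2s^2\le\xi\le-s^2\}}\,dt\ge\tfrac12\mathbb Ek_\theta-2s^2\ge c.$$

Start an attempt at the first visit of $\xi$ to this strip, and again at the first visit after the end of each window. The windows cover all visits and have length $As^4$. The expected number of attempts started before $\theta$ is therefore at least $cs^{-2}$.

During any such attempt that succeeds, $t\le2$ and $k_t\le2$. Summing the contributions from Step 3 proves the lemma. ∎

*Proof of Theorem 5.1.* By (2.2), starting at $x=0$,
$$J^\epsilon(u)=\bar v(0)+\mathcal I[u^2dt]-\mathcal I[\langle Dw,D_x\Phi\rangle\,dk].$$
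On the wall, $0\le\phi\le\frac14$. For $0\le x_1\le\frac12$, it follows that
$$\langle Dw,D_x\Phi\rangle=3x_1\phi+2\lambda\kappa x_1(1-\phi-x_1^2)\ge\lambda\kappa x_1.$$

Use $u=s$ on $[0,1]$ and $u=0$ afterwards. Then $0\le X_1\le s$ and $\mathcal I[u^2dt]\le s^2$.

With a fixed positive probability, $|W_0|\le\frac12$ on $[0,1]$. On that event $k_1=0$, $X_1(1)=s$, and $X_1(t)\ge se^{-k_t}$ for $t\ge1$. Apply Lemma 5.2 from time $1$ to obtain $\mathcal I[\kappa(Y)X_1\,dk]\ge cs$. Hence
$$J^\epsilon(u)\le\bar v(0)+s^2-cs,$$
which proves the theorem. ∎

The dependence on $d$ is already present without control or degeneracy, although the error is then smaller.

**Corollary 5.3 (Brownian motion in an interval).** *Let $n=1$, $\phi=\frac12(x^2-1)$ and $\Phi=\phi-\lambda G$, with $\lambda$ and $G$ as above. Let the slow motion be reflected Brownian motion, independently driven from the fast noise. Take $h=0$ and $L=\beta\phi^2-\frac12(\phi^2)''$. For every $\beta>0$ and small $\epsilon$,*
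$$cs_\epsilon^2\le\bar v(x)-v^\epsilon(x,y)\le Cs_\epsilon^2\qquad\text{on }[-1,1]\times\mathbb T^d.$$

*Proof.* This system is (5.1) with $x_1=0$ and $u\equiv0$. We have $\bar v=\phi^2$, and (2.2) gives $\bar v-v^\epsilon=2\,\mathcal I[X^2\phi(X)\,dk]$. On the wall, $1\le X^2\le\frac32$. Apply Lemmas 3.3 and 5.2. ∎

### 5.2 A Smooth Wall with No Limit

**Theorem 5.4 (Failure of convergence).** *Let $d\ge2$. There are smooth walls in $\mathbb R^2\times\mathbb T^d$ satisfying IV, arbitrarily close to $\frac12(|x|^2-1)$ in $C^\infty_{\rm loc}$, with the following property. For*
$$\mu_X=e_2,\qquad \sigma_X=0,\qquad L=0,\qquad h=1,$$
*and every $\beta>0$, the limit of $v^\epsilon(x,y)$ as $\epsilon\to0$ exists at no point of $\mathbb X\times\mathbb T^d$.*

The drift carries the state into a corner of the core, where three sections of the wall meet. We arrange for the middle section to do the reflecting along one sequence of scales, and the two outer sections along another. The boundary costs of these two regimes differ.

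*Proof.* **Step 1 (Construction).** Fix distinct points $q_{-1},q_0,q_1\in\mathbb T^d$, which we call wells. Let $\tau=\lambda\tau_1$, where $\tau_1:\mathbb T^d\to[-1,1]$ is smooth and equals $i$ near $q_i$.

Since $d\ge2$, we have $K(0+)=\infty$. We can therefore choose small radii
$$R_1>r_1>R_2>r_2>\cdots\downarrow0,\qquad K(2r_j)\ge jK(R_j).$$
For odd $j$, put $r_{j,0}=R_j$ and $r_{j,\pm1}=r_j$. For even $j$, put $r_{j,0}=r_j$ and $r_{j,\pm1}=R_j$. A well is *narrow* at stage $j$ if its radius is $r_j$. Write $B_{j,i}=B(q_i,2r_{j,i})$, and take $R_1$ so small that these balls are disjoint and $\tau=i\lambda$ on $B_{j,i}$.

Choose smooth $\chi_j:\mathbb T^d\to[0,1]$, equal to $0$ on each $B(q_i,r_{j,i})$ and to $1$ outside $\bigcup_iB_{j,i}$. Set
$$G=\sum_jc_j\chi_j,\qquad \Phi=\tfrac12(|x|^2-1)+\tau(y)x_1-G(y),\qquad \epsilon_j=c_{j+1}.$$
The numbers $c_j>0$ are chosen successively so that
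$$c_j\|\chi_j\|_{C^{j+2}}\le2^{-j}\lambda,\qquad c_{j+1}\le c_j/2,\qquad C_j\epsilon_j\to0.$$
Here $C_j$ stands for the constants so denoted below. They depend on $j$ only through $R_j,r_j,c_j$, so this choice is possible. We obtain
$$G\le2\epsilon_j\ \text{ on }B(q_i,r_{j,i}),\qquad G\ge c_j\ \text{ outside }\bigcup_iB_{j,i}.\tag{5.4}$$

As $\lambda\to0$, the wall tends smoothly to $\frac12(|x|^2-1)$. Fix $\lambda$ small, so that IV holds and $|x|\le2$ on $\widetilde{\mathbb X}$. The envelope is $\phi=\frac12(|x|^2-1)+\lambda|x_1|$, and the slow equation is
$$dX=e_2\,dt-(X+\tau(Y)e_1)\,dk.$$

Fix an initial point in $\mathbb X\times\mathbb T^d$ and take $\epsilon=\epsilon_j$. The processes
$$Z_i=\tfrac12(|X|^2-1)+i\lambda X_1,\qquad i=-1,0,1,$$
are continuous, have finite variation, and start at nonpositive values. They satisfy
$$-C(dt+dk)\le dZ_i\le C\,dt-\tfrac12\,dk.$$
In particular, $k_t\le C(1+t)$ pathwise. On the wall,
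$$0\le G(Y)=Z_0+\tau(Y)X_1\le\phi(X)=\max(Z_1,Z_{-1}).\tag{5.5}$$

**Step 2 (Overshoot and cost).** Differentiating $(Z_i^+)^2$ gives $\mathcal I[Z_i^+dk]\le C\,\mathcal I[Z_i^+dt]$. By (5.4), $Z_i\le2\epsilon$ whenever $Y\in B(q_i,r_{j,i})$.

Let $\Gamma$ be the barrier with pole $q_i$. The process $F=(Z_i-2\epsilon)^+\Gamma(Y)$ satisfies $0\le F\le CK(r_{j,i})$ and
$$dF\ge\epsilon^{-1}(Z_i-2\epsilon)^+dt-CK(r_{j,i})(dt+dk)-C_jZ_i^+dk+dM.$$
Since $C_j\epsilon_j\to0$, the term containing $C_j$ can be absorbed for large $j$. Hence
$$\mathcal I[Z_i^+(dt+dk)]\le C\epsilon K(r_{j,i}).\tag{5.6}$$
As $Z_0\le\max(Z_1,Z_{-1})$, for either parity of $j$ we have
$$\mathcal I[Z_0^+(dt+dk)]\le C\epsilon K(R_j).\tag{5.7}$$

Put $dk^i=\mathbf 1_{\{Y\in B_{j,i}\}}dk$. By (5.4)–(5.6), the rest of $dk$ has discounted expected mass at most $C\epsilon K(r_j)/c_j\le C_j\epsilon_j$.

On the wall with $y\in B_{j,i}$,
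$$|D\Phi|^2=1+i^2\lambda^2+2G+|DG|^2=1+i^2\lambda^2+o(1).$$
Writing $m=\sqrt{1+\lambda^2}$, we conclude that
$$v^{\epsilon_j}=m\,\mathcal I[dk]-(m-1)\,\mathcal I[dk^0]+o(1).\tag{5.8}$$

**Step 3 (Narrow wells).** Let $q_i$ be narrow. Take a smooth concave nondecreasing function $\vartheta$, with $\vartheta(0)=0$ and $\vartheta=1$ on $[1,\infty)$. Set $P=\vartheta(N_{q_i}/K(2r_j))$. Then $P$ is smooth, equals $1$ on $B_{j,i}$, and satisfies
$$\Delta P\le\frac C{K(2r_j)},\qquad \int P\,dy\le\frac C{K(2r_j)}.$$
Solving $\frac12\Delta\chi=P-\int P$ and applying (2.2) to $\epsilon\chi$ gives
$$\mathcal I[P(Y)\,dt]\le\frac C{K(2r_j)}+C_j\epsilon_j.$$

Now differentiate $Z_0^+P(Y)$. Because $Z_0$ is continuous and of finite variation, $dZ_0^+=\mathbf 1_{\{Z_0\ge0\}}dZ_0$. Using (5.7), we get
$$\mathcal I[\mathbf 1_{\{Z_0\ge0\}}dk^i]\le C\frac{K(R_j)}{K(2r_j)}+C\,\mathcal I[P(Y)\,dt]+C_j\epsilon_j\longrightarrow0.\tag{5.9}$$

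**Step 4 (The two parities).** For even $j$, the well $q_0$ is narrow. By (5.5), $Z_0\ge0$ on the support of $dk^0$. Thus $\mathcal I[dk^0]\to0$ along even $j$.

For odd $j$, write $k=k^0+k'+k''$, where
$$dk''=\mathbf 1_{\{Z_0<0\}}(dk^1+dk^{-1}).$$
Step 2 and (5.9) give $\mathcal I[dk']\to0$. By (5.5), $\tau(Y)X_1>0$ for $dk''$-almost every time. Hence
$$d|X_1|\le\lambda\,dk'-\lambda\,dk'',\qquad\text{so}\qquad k''_T\le k'_T+1/\lambda.$$
The equation for $X_2$ gives $k_T\ge(T-4)/2$. Taking $T=8+2/\lambda$ yields $k^0_T\ge2-2k'_T$. Therefore
$$\liminf_{j\ \mathrm{odd}}\mathcal I[dk^0]\ge2e^{-\beta T}>0.$$

**Step 5 (The first term of (5.8) converges).** Let $(X,k)$ and $(\tilde X,\tilde k)$ correspond to two values of $\epsilon$. Since $\Phi$ is convex in $x$,
$$d|X-\tilde X|^2\le2\phi(\tilde X)^+dk+2\phi(X)^+d\tilde k.$$
By Lemma 3.2, $X$ is Cauchy in probability as $\epsilon\to0$, uniformly on bounded time intervals. Moreover, (5.5) gives
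$$d\log(1+Z_0)=\frac{X_2}{1+Z_0}\,dt-\Big(1+\frac{G(Y)}{1+Z_0}\Big)dk.$$
Here $1+Z_0\ge\frac12$, and $0\le G(Y)\le\phi(X)^+$ on the wall. Thus $k$ also converges in probability. By dominated convergence, $\mathcal I[dk]=\beta\,\mathcal I[k_t\,dt]$ has a limit.

Together with Step 4, this shows that the sequence in (5.8) does not converge. ∎

## A A Barrier for the Fast Generator

*Proof of Lemma 3.1.* Let $A=\sigma_Y\sigma_Y^\top(x_0,y_0)$. Near $y_0$, put
$$\rho=|A^{-1/2}(y-y_0)|,\qquad \Gamma_0=\int_\rho^{\rho_0}t^{1-d}(1-\sqrt t)\,dt,$$
where $\rho_0$ is a small constant. Direct calculation gives
$$\tfrac12\operatorname{Tr}(AD^2\Gamma_0)=\tfrac14\rho^{1/2-d},\qquad |D\Gamma_0|\le Cr^{1-d},\qquad |D^2\Gamma_0|\le Cr^{-d}.$$
If $|x-x_0|\le r$, the diffusion matrix at $(x,y)$ differs from $A$ by $O(r)$. For small enough $\rho_0$, it follows that
$$\mathcal L^x\Gamma_0\ge cr^{1/2-d}-Cr^{1-d}\ge1\qquad\text{on }\{0<\rho\le\rho_0\}.$$

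Let $f$ be smooth and convex, equal to $0$ on $(-\infty,0]$, with $0<f'\le1$ on $(0,\infty)$. Extend $\Gamma_1=f(\Gamma_0)$ by zero outside $\{\rho\le\rho_0\}$. For $|x-x_0|\le r$, we have $\mathcal L^x\Gamma_1\ge0$ everywhere off $y_0$, and $\mathcal L^x\Gamma_1\ge c$ on $\{0<\rho\le\rho_0/2\}$.

Next, consider the smooth periodic function
$$\Gamma_2(y)=\sum_{j\in\mathbb Z^d}e^{-b|y-y_0-j|^2}.$$
With $z=y-y_0-j$, each term satisfies
$$\mathcal L^xe^{-b|z|^2}\ge\big(cb^2|z|^2-Cb(1+|z|)\big)e^{-b|z|^2}.$$
For large $b$, this gives $\mathcal L^x\Gamma_2\ge c'>0$ outside $\{\rho\le\rho_0/2\}$. Inside that set, $\mathcal L^x\Gamma_2$ is bounded below.

Choose $C'$ and then $C''$ sufficiently large. The function $\Gamma=C''(C'\Gamma_1+\Gamma_2)$ has all the stated properties. The choices depend only on the ellipticity constant and on the bounds and Lipschitz constants of the coefficients. ∎
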